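\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A weak small neighborhood property characterizes bounded hereditary integrality gap for minimum weight set cover}
\author{Claude}
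\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the classes of set systems, closed under deleting elements and sets, on which the standard linear program for minimum weight set cover has bounded integrality gap. They are exactly the classes having a weak form of the small neighborhood cover property of Agarwal {\it et al.} Equivalently, for some $t$ they exclude the systems in which every element lies in exactly $t$ sets and the sets are nearly disjoint in measure. A variant characterizes the hereditary classes with $\varepsilon$-nets of size $O(1/\varepsilon)$. As a consequence, if every subsystem of a set system has weighted set cover gap at most $\gamma$, then weighted multicover with arbitrary demands has gap $O(\gamma\log 2\gamma)$. Moreover, multicover with repetition and packing have gap $1+O(\sqrt{\gamma^3\log b/b})$ once all demands or capacities are at least $b\geq C\gamma^3\log 2\gamma$, where $C$ is an absolute constant.
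\end{abstract}

\section{Introduction}\label{sec1}

The subject of this paper is the structure that a set system must have if linear programming is to approximate the {\em minimum weight set cover} (MinWSC) problem on it within a constant factor.

On general instances the standard linear program (LP) has logarithmic integrality gap, but on many natural classes the gap is constant. Agarwal {\it et al.} \cite{Agarwal} explained a number of these cases by the {\em small neighborhood cover} (SNC) property: on $\tau$-SNC systems, a primal-dual algorithm comes within a factor $\tau$ of the LP optimum. Ran, Zhang and Zhang \cite{Ran} obtained ratio $\tau(1+3\varepsilon)$ in parallel, with a number of rounds that depends on the depth $L$ of a layer decomposition.

The SNC property is a sufficient condition for a bounded gap. We show that a suitable weakening of it is both necessary and sufficient on every class closed under deleting elements and sets.

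\subsection{Related work}

The case of gap one is classical. By results of Berge \cite{Berge} and of Fulkerson, Hoffman and Oppenheim \cite{FHO}, all subsystems of a set system have gap one, for all weights, if and only if its incidence matrix is balanced. This means that it has no square submatrix of odd order with two ones in each row and column.

For constant gap, several sufficient conditions are known besides SNC. The quasi-uniform sampling method of Varadarajan \cite{Var}, as refined by Chan {\it et al.} \cite{CGKS}, gives constant gap when the shallow cell complexity is linear in the number of sets. Chan {\it et al.} \cite{Stab} applied it to further systems by first decomposing them. Recently, P\'alv\"olgyi \cite{Pal} compared integral and fractional weighted transversals in hereditary families under a colorability hypothesis, also using sampling and shattering. On the negative side, Alon \cite{Alon} showed that lines in the plane do not have $\varepsilon$-nets of linear size. Balogh and Solymosi \cite{BS} improved his bound with hypergraph containers, a method that exploits small codegrees.

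Bounds for multicover have been obtained by adapting the arguments for set cover to the structure at hand, as done by Chekuri, Clarkson and Har-Peled \cite{CCH} and by Bansal and Pruhs \cite{BP}. Multicover bounds are in turn the input to the reductions for capacitated covering in \cite{CGK,BB}. Hereditary integrality gaps were studied in that context by Bansal, Krishnaswamy and Saha \cite{BKS}.

This body of work suggests three questions about hereditary classes. To our knowledge they have not been answered in the literature.

$Q_{\rm I}\colon$ Does a bounded gap force some structure resembling SNC?

$Q_{\rm II}\colon$ Which subsystems are the obstructions to a bounded gap?

$Q_{\rm III}\colon$ Does a bounded gap for MinWSC, with no other assumption, give bounds for multicover and packing?

\subsection{Our Contributions}

Let $\gamma$ be the largest MinWSC gap over all subsystems and weights, and let $t=\lceil 8\gamma\rceil$. We prove that every subsystem whose elements lie in at most $K$ sets, where $K\geq2$, has a digraph on its sets with two properties: the out-degrees are at most $K^{5t}$, and any $t$ sets with a common element span an arc (Theorem \ref{thm:structure}). It follows that the sets containing any one element are covered by fewer than $t$ small neighborhoods in the digraph. We call this the {\em weak SNC property}. It answers $Q_{\rm I}$.

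Conversely, the weak SNC property implies a bounded gap. The only obstructions are {\em diffuse uniform} subsystems, in which every element lies in exactly $t$ sets and, for some measure on the elements, any two sets share only a tiny part of either. This answers $Q_{\rm II}$ (Theorem \ref{thm:main}). If the measure is required to be nearly regular, the same obstructions characterize the hereditary classes with $\varepsilon$-nets of size $O(1/\varepsilon)$ (Theorem \ref{thm:unit}).

For $Q_{\rm III}$, we show that weighted multicover has gap $O(\gamma\log2\gamma)$ for all demands. The gaps of multicover with repetition and of packing tend to one as the smallest demand or capacity grows, at a rate that depends only on $\gamma$ (Theorem \ref{thm:gaps}). We deduce a bound for general $0/1$ covering programs. For fixed $\tau$ and $\varepsilon$ we also obtain an RNC $(1+\varepsilon)$-approximation for multicover with repetition and large demands on $\tau$-SNC systems, with no dependence on $L$.

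The main step is to extract a large gap from a diffuse system. Such a system may itself have gap one, as complete multipartite hypergraphs show, so some sets must be deleted. The weights may also span arbitrarily many scales, which obstructs a union bound over covers. We select the sets to delete by a real-valued shattering inequality that is insensitive to the weights.

Section \ref{sec2} contains definitions and examples. Section \ref{sec3} derives the weak SNC property from a bounded gap. Section \ref{sec4} gives the rounding algorithm, Section \ref{sec5} proves the characterizations, and Section \ref{sec6} discusses what remains.

\section{Preliminaries}\label{sec2}

A set system $\cG=(X,\cS)$ consists of a finite set $X$ of elements and a finite indexed collection $\cS$ of subsets of $X$. A {\em subsystem} $(X',\cS')$ is obtained by keeping the elements $X'\subseteq X$ and the sets $\cS'\subseteq\cS$. A class is {\em hereditary} if it contains all subsystems of its members.

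Write $\cN_{\cS'}(e)=\{S\in\cS'\colon e\in S\}$. The size of this collection is the {\em frequency} of $e$ in the subsystem. A function applied to a finite collection denotes the sum of its values there. In particular, $y(S)=\sum_{e\in S}y(e)$ for a function $y$ on elements. For a function $x$ on sets, put $x[e]=\sum_{S\ni e}x(S)$.

\begin{definition}[programs and gaps]
Let $w\colon\cS\to\mathbb R_{\geq0}$ and $b\colon X\to\mathbb Z_{\geq 0}$. {\em Multicover} minimizes $w\cdot x$ subject to $x[e]\geq b(e)$ for all $e$, with $x\in\{0,1\}^{\cS}$. MinWSC is the case $b\equiv1$. {\em Multicover with repetition} allows $x\in\mathbb Z_{\geq0}^{\cS}$. {\em Packing} maximizes $w\cdot x$ subject to $x[e]\leq b(e)$ for all $e$, with $x\in\{0,1\}^{\cS}$.

The LP relaxations replace $\{0,1\}$ by $[0,1]$ and $\mathbb Z_{\geq0}$ by $\mathbb R_{\geq0}$. The {\em gap} of a feasible instance is the ratio of the larger optimum to the smaller, with $0/0=1$. The {\em hereditary gap} $\gamma(\cG)$ is the supremum of the MinWSC gap over all feasible subsystems and all weights.
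\end{definition}

\begin{definition}[$\tau$-SNC \cite{Agarwal}]
A system is {\em $\tau$-SNC} if its elements can be ordered $e_1,\ldots,e_n$ so that every collection of sets containing $e_i$ has a subcollection of at most $\tau$ sets covering the same elements of $\{e_i,\ldots,e_n\}$.
\end{definition}

This property passes to subsystems and implies $\gamma\leq\tau$ \cite{Agarwal}. It is not necessary for a bounded gap. Take the vertices of $K_{r,r}$ as elements and its edges as sets. Then $\gamma=1$ by total unimodularity, but the system is not $(r-1)$-SNC.

\begin{definition}[weak SNC]
Let $t\geq2$ and $c\geq1$ be integers. A system is {\em $(t,c)$-weakly SNC} if the following holds for every integer $K\geq2$ and every subsystem $(X',\cS')$ with all frequencies at most $K$. There is a loopless digraph on $\cS'$, with out-degrees at most $K^c$, in which any $t$ sets having a common element of $X'$ span an arc.
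\end{definition}

\begin{example}
A $\tau$-SNC system is $(\tau+1,1)$-weakly SNC. In a subsystem, draw arcs from each nonempty set $S$ to the other sets containing the last element of $S$. Among $\tau+1$ sets containing $e_i$, some set $S$ is redundant on the elements from $e_i$ onwards. Its last element therefore lies in one of the other sets.
\end{example}

\begin{example}
Suppose that, for an integer $a\geq0$ and all $K\geq2$, every $\cS'\subseteq\cS$ has at most $|\cS'|K^a$ distinct collections $\cN_{\cS'}(e)$ of size between $1$ and $K$. This is linear shallow cell complexity. Join two sets when they share an element of frequency at most $K$. The resulting graph is $K^{a+2}$-degenerate, so the system is $(2,a+2)$-weakly SNC.
\end{example}

\begin{definition}[diffuse uniform system]
A system is {\em $t$-uniform} if every element has frequency exactly $t$. It is {\em $\theta$-diffuse} if there is a nonzero $y\colon X\to\mathbb R_{\geq0}$, called a {\em witness}, such that
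$$y(S\cap S')\leq\theta\, y(S)\quad\mbox{for all distinct } S,S'\in\cS.$$
The witness is {\em nearly regular} if the largest value of $y(S)$ is at most $8$ times its average over $S\in\cS$.
\end{definition}

A collection $\cA\subseteq\cS$ is {\em shattered} if each of its subcollections equals $\cN_{\cA}(e)$ for some $e$. The {\em dimension} of the system is the largest size of a shattered collection. We use three standard facts.

\begin{itemize}
\item[(F1)] If the dimension is at most $d$, then for each $\cA$ there are at most $(|\cA|+1)^d$ distinct collections $\cN_{\cA}(e)$ \cite{Sauer}.
\item[(F2)] Every digraph has an independent set from which each vertex is reached by a directed path of length at most two \cite{CL}.
\item[(F3)] Let $\ell_i$ be finitely many linear functions on a nonempty compact convex set $Z$. Either some $z\in Z$ has $\ell_i(z)\geq1$ for all $i$, or some probability vector $y$ has $\sum_iy_i\ell_i(z)<1$ for all $z\in Z$. This is the minimax theorem.
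\end{itemize}

\begin{lemma}\label{lem:dim}
The dimension $d$ of $\cG$ is at most $4\gamma(\cG)$. If $\cG$ is $(t,c)$-weakly SNC, then $d\leq t(2t^c+1)$.
\end{lemma}

\begin{proof}
Restrict to a shattered collection of size $d\geq1$. Under unit weights, the elements of frequency $\lceil d/2\rceil$ have a fractional cover of weight at most $2$, while every cover has more than $d/2$ sets. This proves the first bound.

For the second, apply the weak SNC property to the elements of frequency $t$. The digraph has no independent set of size $t$, and it is $(2t^c+1)$-colorable.
\end{proof}

\section{Bounded gap implies the weak SNC property}\label{sec3}

The first lemma is a real-valued form of Pajor's shattering lemma \cite{Pajor}. The averaging of a minimum and a maximum in its proof also underlies the random-turn games of Peres {\it et al.} \cite{PSSW}.

\begin{lemma}\label{lem:game}
Let $f$ be a real function on the subcollections of $\cS$, and define
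$$g(\cJ)=\max_{\cA\subseteq\cJ}\ \min_{\cR\subseteq\cS\colon\cR\cap\cJ=\cA}f(\cR).$$
Then $\E g\leq\E f$, where both expectations are over a uniformly random subcollection.
\end{lemma}

\begin{proof}
We use induction on $|\cS|$, the empty case being trivial. Fix $S\in\cS$. For $\cR\subseteq\cS\setminus\{S\}$, let $f_0(\cR)$ and $f_1(\cR)$ be the minimum and the maximum of $f(\cR)$ and $f(\cR\cup\{S\})$. Define $g_0,g_1$ from $f_0,f_1$ as in the statement. If $S\notin\cJ$, then $g(\cJ)=g_0(\cJ)$ and $g(\cJ\cup\{S\})\leq g_1(\cJ)$. Hence
$$\E g\leq\tfrac12(\E g_0+\E g_1)\leq\tfrac12(\E f_0+\E f_1)=\E f.\qedhere$$
\end{proof}

Put $\theta_t=1/(100\,t\,2^t)$. The next lemma finds a large gap inside any diffuse uniform system.

\begin{lemma}\label{lem:gap}
Let $t\geq2$, and let $(X,\cS)$ be $t$-uniform and $\theta_t$-diffuse with witness $y$. Put $w(S)=y(S)$ and $W=w(\cS)$. There is $\cJ\subseteq\cS$ with $w(\cJ)>2W/5$ such that every $\cF\subseteq\cJ$ covering
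$$X_{\cJ}=\{e\in X\colon|\cN_{\cJ}(e)|\geq t/4\}$$
has $w(\cF)>w(\cJ)/2$. Consequently the hereditary gap of $(X,\cS)$ exceeds $t/8$.
\end{lemma}

\begin{proof}
For $\cR\subseteq\cS$, let $y_{\cR}(e)=2^{t-1}y(e)$ if $\cN_{\cS}(e)\subseteq\cR$, and let $y_{\cR}(e)=0$ otherwise. Define
$$f(\cR)=\sum_{S\in\cR}|y_{\cR}(S)-w(S)|.$$

{\bf Claim.} $\E f<W/20$.

Condition on $S\in\cR$. Then $y_{\cR}(S)$ has mean $w(S)$. For $e,e'\in S$, the variables $y_{\cR}(e)$ and $y_{\cR}(e')$ are independent unless a second set contains both elements. In every case their covariance is at most $2^{t-1}y(e)y(e')$. The conditional variance of $y_{\cR}(S)$ is therefore at most
$$2^{t-1}\sum_{e\in S}y(e)\sum_{S'\in\cN_{\cS}(e)\setminus\{S\}}y(S\cap S')\leq 2^{t-1}t\,\theta_t\,w(S)^2=\frac{w(S)^2}{200}.$$
Thus $\E f\leq W/(2\sqrt{200})$, which proves the claim.

\medskip
Let $g\geq0$ be given by Lemma \ref{lem:game}. For a uniformly random $\cJ$, the expectation of $\frac58w(\cJ)-\frac54g(\cJ)$ exceeds $\frac5{16}W-\frac1{16}W$. Fix $\cJ$ with
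\begin{equation}\label{eq:J}
\tfrac58w(\cJ)-\tfrac54g(\cJ)>\tfrac14W.
\end{equation}
In particular, $w(\cJ)>2W/5$.

Let $\cF\subseteq\cJ$ cover $X_{\cJ}$. By the definition of $g$, there is $\cR$ with $\cR\cap\cJ=\cJ\setminus\cF$ and $f(\cR)\leq g(\cJ)$. An element with $y_{\cR}(e)>0$ lies in no set of $\cF$, so it has $|\cN_{\cJ}(e)|<t/4$. Therefore
\begin{align*}
w(\cJ)-w(\cF)-g(\cJ)&\leq\sum_{S\in\cJ\setminus\cF}y_{\cR}(S)
\leq\frac t4\,y_{\cR}(X)\\
&=\frac14\sum_{S\in\cR}y_{\cR}(S)\leq\frac14\big(W-w(\cF)+g(\cJ)\big).
\end{align*}
Rearranging and using \eqref{eq:J} gives
$$\tfrac34w(\cF)\geq w(\cJ)-\tfrac14W-\tfrac54g(\cJ)>\tfrac38w(\cJ).$$
Finally, the constant vector $\min\{1,4/t\}$ is a fractional cover of $(X_{\cJ},\cJ)$ of weight at most $4w(\cJ)/t$.
\end{proof}

We now show that excluding diffuse subsystems for a single uniformity $t$ gives digraphs for all frequencies. The passage to higher frequencies uses sampling in the manner of Clarkson and Shor \cite{CS}.

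\begin{lemma}\label{lem:digraph}
Let $t\geq2$ and $0<\theta\leq1$. If no subsystem of $\cG$ is $t$-uniform and $\theta$-diffuse, then $\cG$ is $(t,c)$-weakly SNC with $c=t+\lceil\log_2(3t^2/\theta)\rceil$.
\end{lemma}

\begin{proof}
For a function $z$ on ordered pairs of distinct sets, let $z\langle\cA\rangle$ be its sum over the pairs inside $\cA$.

\medskip
{\bf Claim.} For every $\cJ\subseteq\cS$ there is $z_{\cJ}\geq0$ on the ordered pairs of $\cJ$ such that $\sum_{S'}z_{\cJ}(S,S')\leq1/\theta$ for each $S$, and $z_{\cJ}\langle\cN_{\cJ}(e)\rangle\geq1$ whenever $|\cN_{\cJ}(e)|=t$.

Suppose the claim fails. By (F3) there is a probability vector $y$ on the elements with $|\cN_{\cJ}(e)|=t$ such that
$$\sum_{S\in\cJ}\frac{\kappa(S)}{\theta}<1,\qquad\mbox{where }\kappa(S)=\max_{S'\in\cJ\setminus\{S\}}y(S\cap S').$$
Keep the numbers $\kappa(S)$ fixed. While some set satisfies $0<y(S)<\kappa(S)/\theta$, reset $y$ to zero on that set. Each set is used at most once, so the total mass removed is less than one. At the end $y$ is nonzero, and each $S$ has either $y(S)=0$ or $\kappa(S)\leq\theta y(S)$. Thus $y$ witnesses a $\theta$-diffuse $t$-uniform subsystem, a contradiction. The claim is proved.

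\medskip
Let $(X',\cS')$ have frequencies at most $K$. Form $\cJ$ by keeping each set of $\cS'$ independently with probability $1/K$. Extend $z_{\cJ}$ by zero, and put $z=\E z_{\cJ}$. Let $\cA$ consist of $t$ sets of $\cS'$ containing some $e\in X'$. Then
$$z\langle\cA\rangle\geq\Pr(\cN_{\cJ}(e)=\cA)\geq K^{-t}(1-1/K)^{K-1}\geq K^{-t}/3.$$
Draw the arc $(S,S')$ if $z(S,S')\geq K^{-t}/(3t^2)$. Every such $\cA$ spans an arc, and each out-degree is at most $3t^2K^t/\theta\leq K^c$.
\end{proof}

\begin{theorem}\label{thm:structure}
Every set system $\cG$ is $(t,5t)$-weakly SNC for $t=\lceil8\gamma(\cG)\rceil$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:gap}, no subsystem is $t$-uniform and $\theta_t$-diffuse. Lemma \ref{lem:digraph} gives $c=2t+\lceil\log_2(300t^3)\rceil$, which is at most $5t$ since $t\geq8$.
\end{proof}

The order of $t$ cannot be improved. Take $m$ sets and one element for every choice of $\tau\geq2$ of them. Then $\gamma\leq\tau$, but for fixed $c$ and large $m$ the system is not $(\tau,c)$-weakly SNC.

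\section{Rounding algorithm for weakly SNC systems}\label{sec4}

Let $\cG$ be $(t,c)$-weakly SNC, with dimension at most $d$, where $d\geq1$. For $B\geq2$, put
$$a=2d(c+t+1),\qquad h=t(a+2),\qquad\eta(B)=8\sqrt{\frac{h\ln B}{B}}.$$
By Theorem \ref{thm:structure} and Lemma \ref{lem:dim}, we can always take $h=O(\gamma(\cG)^3)$.

\subsection{Algorithm}

The algorithm removes one binary digit of a fractional solution at a time, as in \cite{LSV}. It rounds by random signs and overrules the signs of a few marked sets. The marking follows the idea of forced sets in quasi-uniform sampling \cite{Var,CGKS,BP}. Here, however, there may be too many distinct collections $\cN(e)$ to assign them to sets. Each set will instead test a small number of {\em pieces}, from which these collections can be assembled.

Fix $\cO\subseteq\cS$ and $k_0\geq2$, and abbreviate $\cN_{\cO}$ to $\cN$. Let $k(e)=\max\{k_0,|\cN(e)|\}$. For each power of two $K$, let $X_K=\{e\colon K/2<k(e)\leq K\}$. If $X_K\neq\emptyset$, which implies $K\geq k_0$, construct the following.

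\begin{itemize}
\item Let $D_K$ be a weak SNC digraph for $(X_K,\cO)$. Let $\cB(S)$ be the collection of sets reachable from $S$ in at most two steps.
\item Form a list $\Lambda(S)\subseteq X_K$ with one representative element for each distinct collection $\cN(e)\cap\cB(S)$, $e\in X_K$.
\item A {\em $K$-piece of $S$} is any collection
$$\big(\cN(e')\cap\cN(f_0)\big)\setminus\big(\cN(f_1)\cup\cdots\cup\cN(f_r)\big)$$
with $e'\in\Lambda(S)$, $0\leq r\leq t-2$ and $f_0,\ldots,f_r\in X_K$.
\end{itemize}

\begin{algorithm}[H]
\caption{Round$(x,B,\sigma)$}\label{algo}
\textbf{Input}$\colon$ $x\geq0$ with $2^\ell x$ integral, $B\geq2$, and a direction $\sigma\in\{+1,-1\}$

\textbf{Output}$\colon$ an integral vector between $\lfloor x\rfloor$ and $\lceil x\rceil$
\begin{algorithmic}[1]
\STATE $x_\ell\leftarrow x$
\FOR{$j=\ell$ down to $1$}
\STATE $\cO\leftarrow\{S\colon2^jx_j(S)\mbox{ is odd}\}$; $k_0\leftarrow2^jB$; construct the pieces
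\STATE draw independent uniform signs $\xi(S)\in\{+1,-1\}$ for $S\in\cO$
\STATE mark $S$ if, for some $K$, it has a $K$-piece $\cP$ with $|\xi(\cP)|>\sqrt{2(a+2)|\cP|\ln K}$
\STATE $\xi'(S)\leftarrow\sigma$ if $S$ is marked, and $\xi'(S)\leftarrow\xi(S)$ otherwise
\STATE $x_{j-1}\leftarrow x_j+2^{-j}\xi'$ on $\cO$, and $x_{j-1}\leftarrow x_j$ elsewhere
\ENDFOR
\RETURN $x_0$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Let $\delta(k)=\sqrt{2h\ln(2k)/k}$. For $k\geq2$, the function $\delta(k)$ is decreasing and $k\delta(k)$ is increasing.

\begin{lemma}\label{lem:step}
In one iteration, each $S\in\cO$ is marked with probability at most $8/(3k_0^2)$. For every outcome of the signs, every element satisfies
$$\sigma\,\xi'(\cN(e))\geq-k(e)\,\delta(k(e)).$$
\end{lemma}

\begin{proof}
We have $|\cB(S)|+1\leq4K^{2c}\leq K^{2c+2}$, so (F1) gives $|\Lambda(S)|\leq K^{(2c+2)d}$. For fixed $e'$, (F1) also shows that there are at most $(K+1)^d\leq K^{2d}$ distinct collections $\cN(e')\cap\cN(f)$. Hence $e'$ yields at most $\sum_{r=0}^{t-2}K^{2d(r+1)}\leq K^{2dt}$ pieces, and $S$ has at most $K^a$ pieces for this $K$.

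By Hoeffding's inequality, one piece causes a mark with probability at most $2K^{-a-2}$. Summing $2K^{-2}$ over the powers of two $K\geq k_0$ proves the first assertion.

Now let $e\in X_K$, and let $\cA$ consist of the unmarked sets of $\cN(e)$. Apply (F2) to the subdigraph of $D_K$ induced by $\cA$. It gives independent sets $S_1,\ldots,S_r\in\cA$ with $\cA\subseteq\bigcup_i\cB(S_i)$. They all contain $e$, so $r\leq t-1$. Choose $e_i\in\Lambda(S_i)$ with $\cN(e_i)\cap\cB(S_i)=\cN(e)\cap\cB(S_i)$, and put
$$\cP_i=\big(\cN(e_i)\cap\cN(e)\big)\setminus\bigcup_{l<i}\cN(e_l).$$
Each $\cP_i$ is a piece of the unmarked set $S_i$. These pieces are disjoint, and their union $\cU$ satisfies $\cA\subseteq\cU\subseteq\cN(e)$. By the Cauchy--Schwarz inequality,
$$|\xi(\cU)|\leq\sqrt{2(a+2)\ln K}\,\sum_{i=1}^r\sqrt{|\cP_i|}\leq\sqrt{2h\,|\cN(e)|\ln K}\leq k(e)\delta(k(e)).$$
All sets in $\cN(e)\setminus\cU$ are marked, and $\sigma\xi'\geq\sigma\xi$ pointwise. Thus $\sigma\xi'(\cN(e))\geq\sigma\xi(\cU)$.
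\end{proof}

\begin{lemma}\label{lem:round}
Suppose $\eta=\eta(B)\leq1/2$. Let $x^+$ and $x^-$ be the outputs of Algorithm \ref{algo} for $\sigma=+1$ and $\sigma=-1$. Both are integral and lie between $\lfloor x\rfloor$ and $\lceil x\rceil$. Moreover:

$({\rm i})$ $\E x^+\leq\exp(2/B^2)\,x$, and always $x^+[e]\geq(1-\eta)x[e]$ for all $e$ with $x[e]\geq2B$;

$({\rm ii})$ $\E x^-\geq(1-2/B^2)\,x$, and always $x^-[e]\leq\exp(\eta)\max\{B,x[e]\}$ for all $e$.
\end{lemma}

\begin{proof}
Iteration $j$ moves each odd multiple of $2^{-j}$ to an adjacent even multiple. This proves the first assertion.

Condition on $x_j$. For $S\in\cO$ we have $x_j(S)\geq2^{-j}$, and $|\E\xi'(S)|\leq6/k_0^2$ by Lemma \ref{lem:step}. Thus the conditional mean of $x_{j-1}(S)$ differs from $x_j(S)$ by at most $6\cdot4^{-j}B^{-2}x_j(S)$. Since $\sum_{j\geq1}6\cdot4^{-j}=2$, both bounds on expectations follow.

Fix $e$, and put $u_j=\max\{B,x_j[e]\}$ and $\delta_j=\delta(2^jB)$. In iteration $j$ we have $k(e)\leq2^ju_j$, so Lemma \ref{lem:step} gives
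\begin{equation}\label{eq:drift}
\sigma\,(x_{j-1}[e]-x_j[e])\geq-u_j\,\delta(2^ju_j)\geq-u_j\delta_j.
\end{equation}
As $\ln(2^{j+1}B)\leq(j+2)\ln B$ and $\sum_{j\geq1}2^{-j/2}\sqrt{j+2}<\sqrt{32}$, we have $\sum_j\delta_j\leq\eta$.

For $\sigma=+1$ and $x[e]\geq2B$, downward induction using \eqref{eq:drift} shows that
$$x_j[e]\geq x[e]\prod_{i=j+1}^{\ell}(1-\delta_i)\geq(1-\eta)x[e]\geq B.$$
For $\sigma=-1$, inequality \eqref{eq:drift} gives $u_{j-1}\leq(1+\delta_j)u_j$. These prove the remaining bounds.
\end{proof}

When bounding gaps, we may apply Lemma \ref{lem:round} to any real vector. We approximate it by dyadic vectors, from above for covering and from below for packing, and pass to the limit in the cost.

\begin{theorem}\label{thm:gaps}
Let $\gamma=\gamma(\cG)$ and let the weights be arbitrary.

$({\rm i})$ If $b(e)\geq2B$ for all $e$ and $\eta(B)\leq1/2$, then multicover with repetition and packing have gap $1+O(\eta(B))$. In particular, there is an absolute constant $C$ such that both gaps are $1+O(\sqrt{\gamma^3\log b_0/b_0})$ whenever $\min_eb(e)\geq b_0\geq C\gamma^3\log2\gamma$.

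$({\rm ii})$ Multicover without repetition has gap $O(\gamma\log2\gamma)$ for all demands.
\end{theorem}

\begin{proof}
Let $x$ be an optimal fractional solution.

$({\rm i})$ For covering, round $x/(1-\eta)$ with $\sigma=+1$. For packing, round $\exp(-\eta)x$ with $\sigma=-1$, and note that $\exp(\eta)B\leq2B$. By Lemma \ref{lem:round}, both outputs are feasible. The gaps are at most $\exp(2/B^2)/(1-\eta)$ and $\exp(\eta)/(1-2/B^2)$, respectively. The last statement follows on taking $h=O(\gamma^3)$.

$({\rm ii})$ Take all sets with $x(S)\geq1/4$, at cost at most $4\,w\cdot x$. Remove them and reduce the demands accordingly. On the remaining sets $x<1/4$, and $x$ satisfies the residual demands $b'$.

Choose $B=O(\gamma^3\log2\gamma)$ with $\eta(B)\leq1/2$. Round $2x$ on the remaining sets with $\sigma=+1$. The result is a $0/1$ vector of expected cost at most $4\,w\cdot x$ that satisfies every element with $b'(e)\geq B$.

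For each power of two $p$ with $1\leq p<B$, treat the elements with $p\leq b'(e)<2p$ separately, starting from an empty selection. An unsatisfied element lies in fewer than $b'(e)$ selected sets. Its unselected sets therefore have $x$-value at least $3b'(e)/4\geq3p/4$ in total. By the definition of $\gamma$, all unsatisfied elements can be covered once more by unselected sets at cost at most $4\gamma\,w\cdot x/(3p)$. After at most $2p$ repetitions they are satisfied, at total cost at most $3\gamma\,w\cdot x$.

The union of all selections is feasible and costs at most $(8+3\gamma\lceil\log_2B\rceil)\,w\cdot x$.
\end{proof}

The reduction of capacities to level sets \cite{CGK,BB} extends part $({\rm ii})$ to general programs. The {\em level system} of a nonnegative matrix $A$ has a set for each column $j$, and an element $(i,\lambda)$ for each positive entry $\lambda$ of row $i$. Set $j$ contains $(i,\lambda)$ when $A_{ij}\geq\lambda$. The {\em knapsack cover inequalities} \cite{Carr} for $Ax\geq b$ are
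$$\sum_{j\notin H}\min\{A_{ij},b_i^H\}\,x_j\geq b_i^H,\qquad\mbox{where } b_i^H=\max\Big\{0,\ b_i-\sum_{j\in H}A_{ij}\Big\},$$
for all rows $i$ and all sets $H$ of columns.

\begin{corollary}
Let $A,b,w$ be nonnegative, and let the level system of $A$ have hereditary gap $\gamma$. With the knapsack cover inequalities added, the relaxation of $\min\{w\cdot x\colon Ax\geq b,\ x\in\{0,1\}^m\}$ has gap $O(\gamma\log2\gamma)$.
\end{corollary}

\begin{proof}
Given a fractional solution $x$, take the columns $H=\{j\colon x_j\geq1/2\}$. Put $V_{i,\lambda}=\{j\notin H\colon A_{ij}\geq\lambda\}$. Apply Theorem \ref{thm:gaps}$({\rm ii})$ outside $H$ with demands $\lfloor2x(V_{i,\lambda})\rfloor$. This gives a $0/1$ vector $z$ of cost $O(\gamma\log2\gamma)\,w\cdot x$ with $z(V_{i,\lambda})\geq2x(V_{i,\lambda})-1$ for all $i$ and all $\lambda>0$. Integrating over $0<\lambda\leq b_i^H$ yields $\sum_{j\notin H}A_{ij}z_j\geq2b_i^H-b_i^H$.
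\end{proof}

The rounding can also be carried out in parallel.

\begin{corollary}
Fix $\gamma_0\geq1$ and $0<\varepsilon<1/2$. For some $b_0=O(\gamma_0^3\varepsilon^{-2}\log(\gamma_0/\varepsilon))$, weighted multicover with repetition has an RNC $(1+\varepsilon)$-approximation on instances with hereditary gap at most $\gamma_0$ and all demands at least $b_0$. With $\gamma_0=\tau$, this applies to $\tau$-SNC systems of any layer depth.
\end{corollary}

\begin{proof}
Let $m=|\cS|$ and $n=|X|$. The parameters $t,c,d$ are constants. We use the NC algorithms that solve a covering LP within a factor $1+\varepsilon$ \cite{LN}, and a feasible mixed packing and covering system with the packing constraints relaxed by a factor $2$ \cite{Young}.

To construct $D_K$, we may assume $K\geq t$, since otherwise no arcs are needed. Impose $\sum_{S'}z(S,S')\leq K^c$ for each $S$, and $z\langle\cA\rangle\geq1$ for each of the at most $m^t$ relevant collections $\cA$. The weak SNC property makes this system feasible. Solve it approximately, and keep the arcs with $z\geq1/t^2$. The out-degrees are at most $2t^2K^c\leq K^{c+3}$, so it suffices to replace $c$ by $c+3$. The lists are found by comparing elements, and the pieces by enumerating $O(mn^t)$ tuples. One iteration thus takes polylogarithmic time on polynomially many processors.

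Choose $B$ with $\eta(B)\leq\varepsilon$, and put $b_0=2B$. Multiply an approximate LP solution by $(1+\varepsilon)/(1-\eta)$ and round it down to multiples of $2^{-\ell}$, where $\ell=\lceil\log_2(m/\varepsilon)\rceil$. Then $x[e]\geq b(e)/(1-\eta)$ for all $e$. Algorithm \ref{algo} returns a feasible solution whose expected cost is $1+O(\varepsilon)$ times the LP optimum. Apply Markov's inequality to the excess over that optimum, take the best of independent runs, and rescale $\varepsilon$.
\end{proof}

\section{The characterizations}\label{sec5}

\subsection{Arbitrary weights}

\begin{theorem}\label{thm:main}
For a hereditary class $\cC$, the following are equivalent. All bounds and limits are uniform over the members of $\cC$ and over the weights.
\begin{itemize}
\item[\rm(a)] MinWSC has bounded gap.
\item[\rm(b)] For some $t\geq2$ and $0<\theta\leq1$, no member is $t$-uniform and $\theta$-diffuse.
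\item[\rm(c)] For some $t$ and $c$, every member is $(t,c)$-weakly SNC.
\item[\rm(d)] Multicover has bounded gap over all demands.
\item[\rm(e)] The gap of multicover with repetition tends to $1$ as $\min_eb(e)\to\infty$.
\item[\rm(f)] The gap of packing tends to $1$ as $\min_eb(e)\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:gap} gives (a)$\Rightarrow$(b), and Lemma \ref{lem:digraph} gives (b)$\Rightarrow$(c). Under (c), Lemma \ref{lem:dim} bounds the dimension and hence $h$. Theorem \ref{thm:gaps}$({\rm i})$ then gives (e) and (f).

Under (e), choose a constant demand $b_0$ for which the gap is at most $2$. Multiplying a fractional cover by $b_0$ shows that MinWSC has gap at most $2b_0$, so (e)$\Rightarrow$(a). Theorem \ref{thm:gaps}$({\rm ii})$ gives (a)$\Rightarrow$(d), and (a) is a special case of (d).

It remains to prove (f)$\Rightarrow$(b). If (b) fails, then for every $t\geq8$ the class contains a system $(X_{\cJ},\cJ)$ as in Lemma \ref{lem:gap}. Give each element the capacity $|\cN_{\cJ}(e)|-1\geq t/4-1$. The constant vector $1-4/t$ is a fractional packing. Every integral packing is the complement of a cover, and so has weight less than $w(\cJ)/2$. The gap exceeds $2-8/t$, and (f) fails.
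\end{proof}

\subsection{Unit weights}

A class has {\em linear $\varepsilon$-nets} if there is a constant $C$ such that, for all $\varepsilon>0$, every member whose frequencies are all at least $\varepsilon|\cS|>0$ has a cover with at most $C/\varepsilon$ sets. In the language of range spaces, our sets are the points and our elements are the ranges.

With unit weights, the digraph may ignore a few exceptional sets. In return, fewer obstructions need to be excluded.

\begin{lemma}\label{lem:unit}
Let $t\geq2$ and $0<\theta\leq1$. Suppose that no $t$-uniform subsystem of $\cG$ is $\theta$-diffuse with a nearly regular witness. There is $c=c(t,\theta)$ with the following property. For every $K\geq2$ and every subsystem $(X',\cO)$ with frequencies at most $K$, there are at most $|\cO|/K^2$ exceptional sets and a digraph on $\cO$ with out-degrees at most $K^c$, such that any $t$ nonexceptional sets with a common element of $X'$ span an arc.
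\end{lemma}

\begin{proof}
Call a collection of $t$ sets with a common element a {\em tuple}, and fix such an element $e(T)$ for each tuple $T$. We may assume that a tuple exists. For a function $\mu$ on tuples, write $\mu_S$ for its sum over the tuples containing $S$, and $\mu_{SS'}$ for its sum over those containing both $S$ and $S'$. Put
$$m=|\cO|,\qquad q=\frac1{16tK^3},\qquad\alpha=\frac{\theta}{16t},\qquad\beta=\Big(\frac{\alpha}{32t}\Big)^2,\qquad M=\frac{4t}{\beta q^t}.$$

We seek $z\geq0$ on ordered pairs and $s\geq0$ on sets such that $\sum_{S'}z(S,S')\leq M$ for each $S$, $s(\cO)\leq m/(2tK^2)$, and $z\langle T\rangle+s(T)\geq1$ for each tuple. If they exist, declare $S$ exceptional when $s(S)\geq1/(2t)$, and keep the arcs with $z\geq1/(2t^2)$. This proves the lemma, because $2t^2M\leq K^c$ for a suitable $c(t,\theta)$.

Suppose they do not exist. By (F3) there is a probability vector $\mu$ on tuples with
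$$M\sum_S\kappa(S)+\frac{m}{2tK^2}\max_S\mu_S<1,\qquad\mbox{where }\kappa(S)=\max_{S'\neq S}\mu_{SS'}.$$
Keep $\kappa$ fixed. While some $S$ has $0<\mu_S<\frac14\max\{M\kappa(S),1/m\}$, reset $\mu$ to zero on the tuples containing $S$. Less than half of the mass is removed. Then multiply $\mu$ by $m/(4tK^3)$. Every $S$ with $\mu_S>0$ now satisfies
$$q\leq\mu_S\leq\frac1{2K}\qquad\mbox{and}\qquad\mu_{SS'}\leq\frac4M\,\mu_S\quad\mbox{for all } S'\neq S.$$

We equalize these degrees by sampling. Put each $S$ in $\cJ$ independently with probability $\mu_S$. Let $\nu(T)=\mu(T)/\prod_{S\in T}\mu_S$ if $T\subseteq\cJ$, and let $\nu(T)=0$ otherwise. Put $Z_S=\sum_{S'\neq S}\nu_{SS'}^2$. Conditioned on $S\in\cJ$, we have $\E\nu_S=1$ and
$${\rm Var}(\nu_S)\leq\E Z_S\leq\frac{q^{-t}}{\mu_S^2}\sum_{S'\neq S}\mu_{SS'}^2\leq\frac{4t}{Mq^t}=\beta.$$
The first inequality holds because tuples meeting only in $S$ contribute independently.

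Call $S\in\cJ$ {\em bad} if $\nu_S>2$ or $Z_S>\alpha^2$. Conditioned on $S\in\cJ$, this has probability at most $2\beta/\alpha^2$. By the Cauchy--Schwarz inequality, the conditional mean of $\nu_S\mathbf1_{\{S\ {\rm bad}\}}$ is at most $2\sqrt\beta/\alpha=1/(16t)$.

Call $T$ {\em clean} if $\cN_{\cJ}(e(T))=T$. Conditioned on $T\subseteq\cJ$, this has probability at least $1/2$. Let $Y$ consist of the elements $e(T)$ for the clean tuples $T$ with no bad set, and put $y(e(T))=\nu(T)$. Distinct clean tuples have distinct elements, and $(Y,\cJ)$ is $t$-uniform. Since $t\sum_T\mu(T)=\E|\cJ|>0$,
$$\E\big(t\,y(Y)\big)\geq\Big(\frac12-\frac1{16}\Big)\E|\cJ|.$$
Fix an outcome with $t\,y(Y)>3|\cJ|/8$. While some $S\in\cJ$ has $0<y(S)<1/(16t)$, reset $y$ to zero on $S$. At the end,
$$\sum_{S\in\cJ}y(S)=t\,y(Y)>|\cJ|/4.$$
A set with $y(S)>0$ is not bad, so it satisfies $y(S)\leq2$ and $y(S\cap S')\leq\alpha\leq\theta y(S)$ for all $S'\neq S$. Thus $y$ is a nearly regular witness, contrary to the hypothesis.
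\end{proof}

\begin{theorem}\label{thm:unit}
For a hereditary class $\cC$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Set cover with unit weights has bounded gap on $\cC$.
\item[\rm(b)] $\cC$ has linear $\varepsilon$-nets.
\item[\rm(c)] For some $t\geq2$ and $0<\theta\leq1$, no $t$-uniform member is $\theta$-diffuse with a nearly regular witness.
\end{itemize}
\end{theorem}

\begin{proof}
The fractional cover $x\equiv\min\{1,1/(\varepsilon|\cS|)\}$ shows that (a)$\Rightarrow$(b).

Assume (b) with constant $C$, and let a $t$-uniform member be $\theta_t$-diffuse with a nearly regular witness. In Lemma \ref{lem:gap}, every cover of $(X_{\cJ},\cJ)$ has weight more than $W/5$, and each set has weight at most $8W/|\cS|$. Every cover therefore has more than $|\cJ|/40$ sets. By (b), some cover has at most $4C|\cJ|/t$ sets. Hence $t<160C$, which proves (c).

Assume (c). A shattered collection of size $d\geq t$ gives a $t$-uniform member that is $\frac{t-1}{d-1}$-diffuse with all $y(S)$ equal. So the dimension is bounded.

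Run Algorithm \ref{algo} with $\sigma=+1$ and the digraphs of Lemma \ref{lem:unit}, and mark all exceptional sets as well. The proof of Lemma \ref{lem:step} needs arcs only among unmarked sets, so the coverage bound of Lemma \ref{lem:round}$({\rm i})$ still holds. The expected number of marked sets in an iteration is at most $(\frac83+\frac43)|\cO|/k_0^2$. Since $2^{-j}|\cO|\leq x_j(\cS)$, iteration $j$ multiplies the expected total $x_j(\cS)$ by at most $1+8\cdot4^{-j}B^{-2}$. The product of these factors is less than $3$.

Choose a constant $B$ with $\eta(B)\leq1/2$, and round $2Bx$, where $x$ is an optimal fractional cover. The support of the output is a cover of expected size at most $6B\,x(\cS)$. This proves (a).
\end{proof}

\begin{example}
Project the grid $\{1,\ldots,t\}^N$ generically to the plane. Take its points as sets and the images of its axis-parallel lines as elements. Each point lies on $N$ lines and two points share at most one. So $y\equiv1$ is a nearly regular witness with $\theta=1/N$. Theorem \ref{thm:unit} thus recovers the qualitative result of Alon \cite{Alon} that lines do not have linear $\varepsilon$-nets.
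\end{example}

\section{Conclusion and Discussion}\label{sec6}

On a hereditary class, the set cover LP has bounded gap for all weights exactly when the class is weakly SNC. The $\tau$-SNC property and linear shallow cell complexity are two special cases, and diffuse uniform systems are the only obstructions. A bounded hereditary gap for MinWSC, however it was proved, therefore yields bounds for multicover and for packing with large capacities.

The characterizations concern the standard LP. They do not exclude constant-factor algorithms of other kinds on classes with unbounded gap. They also lose a polynomial factor: passing from $\gamma$ to the weak SNC parameters and the dimension, and then back by rounding, gives $O(\gamma^3\log2\gamma)$. We have not determined the best dependence on $\gamma$ in Theorem \ref{thm:gaps}. Nor do we know whether the out-degree $K^{O(\gamma)}$ in Theorem \ref{thm:structure} can be made linear in $K$ for fixed $\gamma$, as it is for $\tau$-SNC systems.

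\end{document}
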